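# The Value of Neighbor Information in Event-Triggered Network Systems: A High-Rate Nuclear-Norm Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how much communication a network saves when its event triggers can read the current states of other agents. We consider continuous-time linear networks with agents of bounded dimension, independent unit Brownian disturbances on all states, and a given stabilizing gain $K$. Each scalar state is transmitted to a zero-order hold, and sensing is free and instantaneous. The criterion is the product of transmission rate and mean-square input error in the high-rate limit.

For triggers that use only their own state and past broadcasts, the optimal product is of order $\ell^2$, where $\ell$ is the sum of the column norms of $K$. For triggers that can read all states, it is of order $\|K\|_*^2$, the squared nuclear norm, up to a factor $1+\ln\Gamma$ in either direction, where $\Gamma=(\ell/\|K\|_*)^2$. The constants do not depend on the plant or on the network size. The saving is achieved by an explicit randomized trigger that is designed from $K$ alone. On geometric networks in a fixed space dimension, with one-hop gains, one-hop sensing suffices.

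## I. Introduction

In a network system, many subsystems send their measurements to controllers over a shared channel. An event-triggering scheme (ETS) decides when each measurement is worth sending. A basic design choice is what the trigger is allowed to see. Decentralized ETSs monitor the local state [2], [3], while distributed ETSs also use information about neighboring agents [4], [5].

Wang, Sun, Wang, Allgöwer, and Chen [1] argued that decentralized ETSs are suboptimal because they ignore interactions between subsystems. They added the current relative states of neighbors to the triggering threshold, and co-designed the trigger and the gain from data. In a simulation with three pendulums, this lowered the number of transmissions from 148 to 109. Their theorems give sufficient conditions for stability, and recent designs such as [6], [7] also rest on sufficient conditions. These results do not say how much neighbor information can save, or for which networks.

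On the other hand, optimal triggering is well understood when one trigger refreshes the whole state. Åström and Bernhardsson [8] found a factor of three over periodic sampling for a scalar Brownian motion. Optimality results and vector versions appear in [9]–[11], and a high-rate reduction of tracking problems to Brownian ones appears in [12]. Meister et al. [13] compared particular time- and event-triggered consensus schemes in large networks.

The effect closest to ours comes from neuroscience. Neurons that coordinate their spikes can track a low-dimensional signal far more accurately than independent Poisson neurons [14]. There, each spike adds a fixed vector to the estimate. An event trigger cannot choose its correction, since a transmission erases whatever error the sender has at that moment.

We show that timing alone is enough to make the errors of different agents cancel in the control input, and that the nuclear norm of the gain governs the attainable cancellation. To our knowledge, this characterization is new. It is proved for continuous-time networks with nondegenerate independent Brownian disturbances, in the high-rate limit. The contribution is threefold.

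- **c1)** We construct a randomized ETS whose limiting error distribution is explicit. Its rate–error product is at most a constant times $\|K\|_*^2(1+\ln\Gamma)$. The same ETS serves every plant in a compact set stabilized by $K$.
- **c2)** We prove that no causal ETS attains less than a constant times $\|K\|_*^2/(1+\ln\Gamma)$, even if it knows the plant and all states.
- **c3)** We prove that, for agents of bounded dimension, triggers using their own states and all past broadcasts improve on Poisson sampling by at most a constant factor.

Section II formulates the problem. Section III presents the design and the two lower bounds. Section IV evaluates them on examples, and Section V concludes.

*Notation.* The symbol $|\cdot|$ is the Euclidean norm, $\|\cdot\|_*$ is the sum of the singular values, and $\|Y\|_q:=(\mathbb E|Y|^q)^{1/q}$ for random $Y$. Total variation distance is $d_{\rm TV}$. The letters $c,C,C_0,C_1$ denote positive absolute constants. A constant $C_*$ may depend on the plant set, the gain, the initial state, and the fixed design parameters. It never depends on time, on the rate $r$, or on the scale $\sigma$ introduced below. The values of $C$ and $C_*$ may change between lines.

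## II. Problem Formulation

### A. Sampled-data control of network systems

Consider $N$ agents, each owning at most $n$ scalar states. The stacked state $x\in\mathbb R^M$ obeys

$$dx=(Ax+Bu)\,dt+dW,\qquad u=K\hat x, \tag{1}$$

where $x(0)$ is deterministic and $W$ is a standard Brownian motion. Any known invertible block-diagonal noise matrix can be brought to this form by local changes of coordinates.

State $j$ is transmitted at times $0=t_0^j<t_1^j<\cdots$, and

$$\hat x_j(t)=x_j(t_k^j),\qquad t\in[t_k^j,t_{k+1}^j).$$

With $e:=x-\hat x$ and $F:=A+BK$, system (1) becomes

$$dx=\beta\,dt+dW,\qquad \beta:=Fx-BKe. \tag{2}$$

An ETS is any choice of the $t_k^j$ as stopping times of a filtration $(\mathcal F_t)$ for which $W$ is a Brownian motion. Let $\mathcal N_j(T)$ count the transmissions of state $j$ in $(0,T]$. The *rate* and the *distortion* are

$$R:=\limsup_{T\to\infty}\frac1T\sum_j\mathbb E\,\mathcal N_j(T),\qquad D:=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|Ke|^2dt .$$

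A *message* consists of a time, a state index, and the transmitted value. An ETS is *local* if the decision of agent $i$ at time $t$ is a measurable function of $t$ and of

- its own state path on $[0,t]$;
- all messages sent by all agents before $t$;
- a common random seed independent of $W$.

Let $D_{\rm loc}(r)$ be the infimum of $D$ over local ETSs with $R\le r$. Let $D_{\rm all}(r)$ be the infimum over all ETSs with $R\le r$.

**Remark 1 (Performance measure).** The distortion is the mean-square deviation of $u$ from $Kx$. If $K$ is the optimal gain for a cost $x^\top Q_0x+|u|^2$, completion of squares shows that $D$ is exactly the excess average cost of a mean-square bounded loop.

**Remark 2 (What is counted).** As in [1], transmissions to controllers are counted, whereas the trigger's access to other states is free. A packet carrying a whole agent state counts as at most $n$ transmissions. Our lower bounds therefore also apply to packet counts, with a further factor $n$. Our design sends one scalar at a time.

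### B. Data-driven system representation

The plant need not be known. We use only the following outcome of a data-driven gain design.

**Assumption 1.** The pair $(A,B)$ lies in a compact set $\Sigma$, and $A+BK$ is Hurwitz for every member of $\Sigma$. No column $K_j$ of $K$ is zero.

For example, $\Sigma$ may be a matrix ellipsoid of models consistent with offline data, with $K$ obtained from a linear matrix inequality as in [17]. By compactness, $e^{Ft}$ decays exponentially, uniformly over $\Sigma$. Since $\hat x$ consists of past values of $x$, Gronwall's inequality gives finite moments of all orders on bounded time intervals.

**Lemma 1 (Effect of the drift).** Under Assumption 1, the following hold.

(a) If $D\le1$, then for all large $T$,

$$\int_0^T\mathbb E(|x|^2+|\beta|^2)\,dt\le C_*T,\qquad \sum_{m=0}^{\lfloor T\rfloor}\mathbb E\sup_{[m,m+1]}|x|^2\le C_*T .$$

(b) Let $Y$ be $\mathcal F_s$-measurable, let $X:=(x(s+u)-x(s))_{0\le u\le\tau}$, and let $W'$ be a Brownian motion independent of $Y$. Then

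$$d_{\rm TV}\big((Y,X),(Y,W')\big)\le\frac12\Big(\int_s^{s+\tau}\mathbb E|\beta|^2dt\Big)^{1/2}.$$

*Proof.* Variation of constants gives

$$x(t)=e^{Ft}x(0)+\int_0^te^{F(t-s)}\big(dW(s)-BKe(s)\,ds\big). \tag{3}$$

Young's convolution inequality yields the first bound in (a). The second follows from

$$\sup_{[m,m+1]}|x|\le\int_m^{m+1}(|x|+|\beta|)\,dt+2\sup_{[m,m+1]}|W-W(m)|.$$

For (b), we use Föllmer's inequality [18]. It states that the law of a Brownian motion with adapted drift $\beta$ has relative entropy at most $\frac12\mathbb E\int|\beta|^2dt$ with respect to Wiener measure. Apply it conditionally on $Y$, and then use Pinsker's inequality. ∎

## III. Main Results

Define

$$\ell:=\sum_{j=1}^M|K_j|,\qquad \nu:=\|K\|_*,\qquad \Gamma:=(\ell/\nu)^2,\qquad L:=1+\ln\Gamma .$$

The triangle inequality for the nuclear norm gives $\Gamma\ge1$.

**Theorem 1 (Value of information).** Consider (1) under Assumption 1. There is an absolute constant $c>0$ such that

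$$\frac{\ell^2}{120n^2}\le\liminf_{r\to\infty}rD_{\rm loc}(r)\le\limsup_{r\to\infty}rD_{\rm loc}(r)\le\ell^2, \tag{4}$$

$$\frac{c\,\nu^2}{L}\le\liminf_{r\to\infty}rD_{\rm all}(r)\le\limsup_{r\to\infty}rD_{\rm all}(r)\le1200\,\nu^2L. \tag{5}$$

Thus, at a prescribed small distortion, access to all states lowers the required rate by a factor between $\Gamma/(n^2L)$ and $\Gamma L$, up to absolute constants. The upper bounds are proved in Subsections III-A to III-C, and the lower bounds in Subsections III-D and III-E.

### A. Distributed randomized ETS

Let $\rho:\mathbb R^M\to(0,\infty)$ be twice continuously differentiable. Suppose that, for some numbers $c_j>0$,

$$|\partial_j\rho|\le c_j\rho,\qquad|\partial_j^2\rho|\le c_j^2\rho. \tag{6}$$

Define a probability density and a family of intensities by

$$\pi(z)\propto\rho(z)\exp\Big(-3\sum_jc_j|z_j|\Big), \tag{7}$$

$$h_j(z):=\frac12\Big[9c_j^2-6c_j\,\mathrm{sgn}(z_j)\frac{\partial_j\rho(z)}{\rho(z)}+\frac{\partial_j^2\rho(z)}{\rho(z)}\Big]. \tag{8}$$

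By (6), the density $\pi$ has exponential tails, and $c_j^2\le h_j\le8c_j^2$.

Fix a scale $\sigma>0$. Give each state $j$ a Poisson clock of intensity $8c_j^2/\sigma^2$, and attach to each tick a mark $U$ uniform on $[0,8c_j^2]$. Clocks, marks, and $W$ are independent. The triggering law is

$$\text{at a tick of clock } j,\ \text{transmit } x_j\ \text{ if and only if }\ U\le h_j\big(e(t^-)/\sigma\big). \tag{9}$$

Call a tick *sure* if $U\le c_j^2$. A sure tick always causes a transmission. Zeno behavior is excluded by construction.

The *reference process* is the error process under (9) with $\sigma=1$ and $\beta=0$. It is a Brownian motion whose $j$th coordinate is reset to zero with intensity $h_j$.

**Lemma 2 (Stationary law).** The density $\pi$ is invariant for the reference process. Moreover, there is $q>0$ such that, from any initial law, the law at integer time $m$ is within total variation distance $(1-q)^m$ of $\pi$.

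*Proof.* The generator is $\frac12\nabla^2+J$, where $\nabla^2$ is the Laplacian and

$$Jf(z):=\sum_jh_j(z)\big[f(z^{j\to0})-f(z)\big].$$

Here $z^{j\to0}$ is $z$ with coordinate $j$ set to zero. By (7) and (8), in the sense of distributions,

$$\tfrac12\partial_j^2\pi=h_j\pi-3c_j\,\pi(z^{j\to0})\,\delta_0(z_j).$$

Integrating over $z_j$ gives $\int h_j\pi\,dz_j=3c_j\pi(z^{j\to0})$. The first term on the right is the mass removed by resets of coordinate $j$, and the Dirac term therefore equals the mass reinserted at $z_j=0$. Summing over $j$ gives $\frac12\nabla^2\pi+\pi J=0$ as finite measures.

Let $P_t$ be the heat semigroup. The last identity shows that $\mu_t\equiv\pi$ solves

$$\mu_t=\pi P_t+\int_0^t(\mu_sJ)P_{t-s}\,ds.$$

By Itô's formula, the law of the reference process started from $\pi$ solves the same equation. Since $J$ is bounded, Gronwall's inequality in total variation gives uniqueness. Hence $\pi$ is invariant.

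In each unit interval, with a fixed probability $q>0$, every clock ticks and all ticks are sure. On this event the final state does not depend on the initial one. Coupling with a stationary copy that has the same noise and clocks proves the second claim. ∎

**Remark 3 (Resetting).** For a scalar process with constant intensity, the Laplace stationary law is due to Evans and Majumdar, who also studied position-dependent resetting [15]. Lemma 2 uses the balance equation in reverse, one coordinate at a time, to impose a chosen joint law.

### B. Stability analysis

**Theorem 2 (Stability and performance).** Let Assumption 1 and (6) hold. For all sufficiently small $\sigma$, the ETS (9) gives, for every plant in $\Sigma$ and every $x(0)$,

$$\sup_t\mathbb E|x(t)|^4<\infty,\qquad R\le\frac8{\sigma^2}\sum_jc_j^2 .$$

For each $x(0)$, uniformly over $\Sigma$,

$$\lim_{\sigma\to0}\frac D{\sigma^2}=\int|Kz|^2\pi(z)\,dz. \tag{10}$$

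*Proof.* The rate bound follows from the clock intensities.

Put $b(t):=\sup_{s\le t}\|e(s)\|_4<\infty$. By (2) and (3),

$$\sup_{s\le t}\big(\|x(s)\|_4+\|\beta(s)\|_4\big)\le C_*\big(1+|x(0)|+b(t)\big),$$

with $C_*$ independent of $x(0)$.

Let $a_j$ be the time elapsed at $t$ since the last sure tick of clock $j$, or since time zero if there is none. Then

$$|e_j(t)|\le\sup_{u\le a_j}|W_j(t)-W_j(t-u)|+\int_0^t\mathbf 1\{a_j\ge t-s\}\,|\beta(s)|\,ds.$$

The variable $a_j$ is independent of $W$ and is dominated by an exponential variable of mean $\sigma^2/c_j^2$. The first term therefore has $L^4$ norm at most $C_*\sigma$.

The event in the second term is independent of $\beta(s)$ and has probability $\exp(-c_j^2(t-s)/\sigma^2)$. Minkowski's inequality gives

$$b(t)\le C_*\sigma+C_*\sigma^2\big(1+|x(0)|+b(t)\big).$$

For small $\sigma$, the term in $b(t)$ can be absorbed. For each $x(0)$ we obtain

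$$\sup_t\|e(t)/\sigma\|_4\le C_*,\qquad \sup_t\big(\|x(t)\|_4+\|\beta(t)\|_4\big)\le C_*. \tag{11}$$

Now fix an integer $m$ and let $s=t-m\sigma^2\ge0$. The vector $e(t)/\sigma$ is a function of $e(s)/\sigma$, the marked clocks on $(s,t]$, and the increments of $x$ on $[s,t]$. If those increments are replaced by an independent Brownian motion, rescaling gives the reference process at time $m$. Apply Lemma 1(b), with the clocks included in $\mathcal F_0$, together with Lemma 2. This yields

$$d_{\rm TV}\big(e(t)/\sigma,\pi\big)\le(1-q)^m+C_*\sigma\sqrt m .$$

By (11) and Cauchy–Schwarz, $\mathbb E|Ke(t)/\sigma|^2$ differs from $\int|Kz|^2\pi\,dz$ by at most $C_*$ times the square root of this distance. Let $\sigma\to0$ and then $m\to\infty$ to obtain (10). ∎

Taking $\rho\equiv1$ gives Poisson sampling, which is local. Then $h_j=9c_j^2/2$, and $\pi$ is a product of Laplace densities with variances $1/h_j$. Choosing $h_j=|K_j|$ gives $R=\ell/\sigma^2$ and $D/\sigma^2\to\ell$. This proves the upper bound in (4).

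### C. Trigger design from the gain

We want $\pi$ to be narrow in the directions that $K$ amplifies. A Gaussian $\rho$ would achieve this, but it violates (6). The next lemma repairs this by giving each coordinate a rare exponential tail.

**Lemma 3 (Shaping function).** Let $H\succ0$ and $\varepsilon_j\in(0,1]$. There is a function $\rho$ satisfying (6) with

$$c_j^2=H_{jj}\big(49+4\ln(1/\varepsilon_j)\big),$$

for which the density (7) satisfies

$$\int zz^\top\pi(z)\,dz\preceq H^{-1}+\mathrm{diag}\big(2\varepsilon_j/H_{jj}\big). \tag{12}$$

If $H$ is block diagonal, then $h_j$ depends only on the block containing $j$.

*Proof.* Let $v_1,\dots,v_M$ be independent. With probability $1-\varepsilon_j$, set $v_j=0$. Otherwise let $v_j$ be exponential with mean $2/H_{jj}$. Define

$$\rho:=\mathbb E\,\gamma_{V},\qquad V:=H^{-1}+\mathrm{diag}(v_j),$$

where $\gamma_V$ is the centered Gaussian density with covariance $V$.

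A Gaussian variable with exponentially distributed variance is a Laplace variable. Hence $\rho$ is obtained from $\gamma_{H^{-1}}$ by convolving each coordinate $j$, with probability $\varepsilon_j$, with a Laplace density. If $H$ is block diagonal, $\rho$ is a product over the blocks, which proves the last claim.

*Derivative bounds.* Let $\phi$ be the standard normal density, and put

$$\psi:=\phi*\tfrac12e^{-|\cdot|},\qquad g:=(1-\varepsilon)\phi+\varepsilon\psi,\qquad\Lambda^2:=49+4\ln(1/\varepsilon).$$

Jensen's inequality gives

$$\psi(y)\ge\tfrac12e^{-|y|-\sqrt{2/\pi}}\ge\tfrac15e^{-|y|},$$

and consequently $\phi\le4\psi$. Also $|\psi'|\le\psi$ and $\psi''=\psi-\phi$, so $|\psi''|\le3\psi$.

For $|y|\le\Lambda$ we have $|\phi'|\le\Lambda\phi$ and $|\phi''|\le\Lambda^2\phi$. For $|y|>\Lambda\ge7$ we have $2y^2e^{|y|}\le e^{y^2/4}$, and therefore

$$\max\{|\phi'|,|\phi''|\}\le y^2\phi(y)\le\tfrac15e^{-|y|}e^{-y^2/4}\le\varepsilon\psi(y).$$

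In both cases, $|g'|\le\Lambda g$ and $|g''|\le\Lambda^2g$.

As a function of $z_j$, the density $\gamma_{H^{-1}}$ is a positive multiple of a translate of $\phi(\sqrt{H_{jj}}\,z_j)$. The convolution in coordinate $j$ replaces $\phi$ by $g$, with $\varepsilon=\varepsilon_j$. The convolutions in the other coordinates form positive mixtures of such functions. Mixtures preserve the two derivative bounds, so (6) holds.

*Covariance bound.* Each factor $e^{-3c_j|z_j|}$ equals $\mathbb E\,e^{-\omega_jz_j^2/2}$ for some random $\omega_j>0$. Take the $\omega_j$ independent of each other and of $v$, and put $\Omega:=\mathrm{diag}(\omega_j)$. Then

$$\pi=\frac{\mathbb E\big[w\,\gamma_{(V^{-1}+\Omega)^{-1}}\big]}{\mathbb E\,w},\qquad w:=\det\big(I+\Omega^{1/2}V\Omega^{1/2}\big)^{-1/2}.$$

Since $(V^{-1}+\Omega)^{-1}\preceq V$, the left side of (12) is at most $\mathbb E[wV]/\mathbb E\,w$.

With the other variables fixed, $w$ is nonincreasing in $v_j$. Chebyshev's association inequality gives $\mathbb E[wv_j]\le\mathbb E\,w\;\mathbb E\,v_j$. As $\mathbb E\,v_j=2\varepsilon_j/H_{jj}$, this proves (12). ∎

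Now partition the states into *sensing groups*. Let $K_{(g)}$ consist of the columns of $K$ in group $g$, and put

$$\bar\nu:=\sum_g\|K_{(g)}\|_*\ge\nu .$$

**Theorem 3 (Design for given sensing groups).** Under Assumption 1, there is an ETS of the form (9), designed from $K$ and the partition alone, in which each trigger reads only the errors of its own group. For each large $r$, the scale $\sigma$ can be chosen so that $R\le r$ and

$$\limsup_{r\to\infty}\ \sup_{(A,B)\in\Sigma}rD\le1200\,\bar\nu^2L.$$

*Proof.* Let $S$ be block diagonal with blocks $(K_{(g)}^\top K_{(g)})^{1/2}$. Then $\mathrm{tr}\,S=\bar\nu$ and $(S^2)_{jj}=|K_j|^2$. In particular, $0<S_{jj}\le|K_j|$.

Apply Lemma 3 with

$$H=S+\eta I,\quad\eta>0,\qquad\varepsilon_j=S_{jj}^2/|K_j|^2.$$

Since $H^{-1}$ is block diagonal, (12) gives

$$\int|Kz|^2\pi\,dz\le\mathrm{tr}(S^2H^{-1})+2\sum_j\frac{S_{jj}^2}{H_{jj}}\le3\bar\nu .$$

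Jensen's inequality with weights $S_{jj}/\bar\nu$ gives

$$\sum_jS_{jj}\ln\frac{|K_j|^2}{S_{jj}^2}\le2\bar\nu\ln\frac\ell{\bar\nu}\le\bar\nu\ln\Gamma. \tag{13}$$

For a sufficiently small fixed $\eta$, it follows that $\sum_jc_j^2\le50\,\bar\nu L$. Choose $\sigma^2=8\sum_jc_j^2/r$ and apply Theorem 2. ∎

A single group gives the upper bound in (5). In spatial networks, much smaller groups suffice.

**Corollary 1 (One-hop sensing).** Let Assumption 1 hold. Suppose that the agents are located in $\mathbb R^d$ and that two agents are neighbors when their distance is at most one. Suppose also that each input uses only the states of one agent and its neighbors. Then there is an ETS in which each trigger reads only the current and last transmitted states of its agent and its neighbors, with $R\le r$ and

$$\limsup_{r\to\infty}rD\le1200\,\chi^2\nu^2L,\qquad\chi:=\big(\lceil2\sqrt d\,\rceil+2\big)^d .$$

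*Proof.* Group the agents by half-open cubes of side $1/\sqrt d$. Any two agents in one cube are neighbors. Color the cubes periodically with $\chi$ colors, so that distinct cubes of the same color are more than distance two apart.

The matrices $K_{(g)}$ of one color then have disjoint row supports. Their nuclear norms add up to the nuclear norm of a column submatrix of $K$, which is at most $\nu$. Thus $\bar\nu\le\chi\nu$, and Theorem 3 applies. ∎

### D. A lower bound for all ETSs

The proof uses two classical inequalities. First, let $p$ be a continuous centered scalar Gaussian process with $\mathbb E\,p(t)^2\le a$ and $\mathbb E(p(t)-p(s))^2\le b|t-s|$. Dudley's bound and the Borell–TIS inequality [19] give, on any interval $I$ of length $\tau$,

$$\big\|\sup\nolimits_I|p|\,\big\|_4^2\le Ca\ln(3+\tau b/a). \tag{14}$$

Second, let $V_I$ be the sum of the squared increments of a scalar Brownian motion along increasing stopping times in $I$. Burkholder's square-function inequality [20] gives

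$$\|V_I\|_2\le C\tau. \tag{15}$$

**Theorem 4 (Limit of state information).** Under Assumption 1, for all sufficiently large $r$, every ETS with $R\le r$ satisfies $rD\ge c\,\nu^2/L$.

*Proof.* We may assume $D\le1$. Let $\lambda\ge1$ be a number to be chosen independently of $r$, and put

$$S_0:=(K^\top K)^{1/2},\qquad s_j:=(S_0)_{jj},\qquad\theta:=\lambda r/\nu,\qquad S:=\theta S_0 .$$

Then $\mathrm{tr}\,S=\lambda r$ and $|Se|=\theta|Ke|$.

*Step 1: a test process.* Define $p$ by $dp=-Sp\,dt+S\,dW$ with $p(0)=0$. It is Gaussian and lies in the range of $S$. Diagonalizing $S$ shows that

$$\mathrm{Cov}\,p(t)\preceq S/2,\qquad\mathrm{Cov}\big(p(t)-p(s)\big)\preceq S^2|t-s|. \tag{16}$$

Write $d_k^j:=x_j(t_k^j)-x_j(t_{k-1}^j)$. Itô's formula for $p^\top e$ gives

$$\lambda rT=\mathbb E\,p(T)^\top e(T)+\mathbb E\int_0^T\!\big(p^\top Se-p^\top\beta\big)dt+\sum_j\mathbb E\!\!\sum_{0<t_k^j\le T}\!\!p_j(t_k^j)\,d_k^j. \tag{17}$$

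Let $T\to\infty$ along a sequence on which $\mathbb E|Ke(T)|^2\le2$. Such a sequence exists because $D\le1$. The boundary term then stays bounded, since $p$ lies in the range of $S$. By (16) and Lemma 1(a), the integral term is at most

$$T\big(\theta\sqrt{\lambda rD/2}+C_*\sqrt r\big)+o(T).$$

*Step 2: removing the drift from the jumps.* Fix $j$ and drop the superscript. Put

$$Y_m:=\sup_{[m,m+1]}|p_j|,\qquad X_m:=\sup_{[m,m+1]}|x|,\qquad w_k:=W_j(t_k)-W_j(t_{k-1}).$$

By (14) and (16), $\|Y_m\|_2\le C_*\sqrt{r\ln r}$.

Call a gap *long* if $t_k-t_{k-1}>1$. Each unit interval contains at most one left endpoint and at most one right endpoint of a long gap. The long gaps therefore contribute at most

$$2\Big(\sum_{m\le T}Y_m^2\Big)^{1/2}\Big(\sum_{m\le T}X_m^2\Big)^{1/2}$$

to the sum in (17).

For the other gaps, write $d_k=w_k+\int_{t_{k-1}}^{t_k}\beta_j\,dt$. Their drift parts contribute at most

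$$\sum_{m\le T}Y_m\int_{(m-1)^+}^{m+1}|\beta|\,dt.$$

By Lemma 1(a), both contributions have expectation at most $C_*T\sqrt{r\ln r}$. It remains to bound

$$G_j:=\mathbb E\sum_{0<t_k\le T}|p_j(t_k)|\,|w_k| .$$

*Step 3: the Brownian jumps.* Put $r_j:=\mathbb E\,\mathcal N_j(T)/T$, so that $\sum_jr_j\le2r$ for large $T$. Divide time into windows $I$ of length $\tau_j:=\nu/(rs_j)$, and note that $\sum_j\tau_j^{-1}=r$.

Let $Y_I:=\sup_I|p_j|$. By (14) and (16), $\|Y_I\|_4\le m_j$, where

$$m_j^2:=C\theta s_j\ln\big(4\lambda|K_j|^2/s_j^2\big).$$

Inequality (13), applied with a single group, gives

$$\sum_jm_j^2\le C\lambda r\ln(4\lambda\Gamma). \tag{18}$$

Consider the first transmission in each window. Optional stopping gives $\mathbb E\sum_{t_k\le T}w_k^2\le T$. By Cauchy–Schwarz, these transmissions contribute at most

$$\Big(\sum_I\mathbb E\,Y_I^2\Big)^{1/2}T^{1/2}\le CTm_j\tau_j^{-1/2}$$

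to $G_j$.

For every other transmission, $t_{k-1}$ and $t_k$ lie in the same window. Let $V_I$ be the sum of the corresponding $w_k^2$ in window $I$. By Cauchy–Schwarz and (15), these transmissions contribute at most

$$(r_jT)^{1/2}\Big(\sum_I\mathbb E[Y_I^2V_I]\Big)^{1/2}\le CTm_jr_j^{1/2}.$$

Summing over $j$ and using (18), we obtain

$$\sum_jG_j\le C_0\,Tr\sqrt{\lambda\ln(4\lambda\Gamma)} .$$

*Step 4: conclusion.* Dividing (17) by $T$ and passing to the limit gives

$$\lambda r\le\theta\sqrt{\lambda rD/2}+C_0\,r\sqrt{\lambda\ln(4\lambda\Gamma)}+C_*\sqrt{r\ln r}.$$

Choose $\lambda=C_1L$. Since $\ln(4C_1L\Gamma)\le(2+\ln(4C_1))L$, a sufficiently large absolute $C_1$ makes the second term on the right at most $\lambda r/4$. The third term is also at most $\lambda r/4$ for large $r$. Hence

$$D\ge\frac{\lambda r}{2\theta^2}=\frac{\nu^2}{2C_1Lr}.\qquad\blacksquare$$

### E. A lower bound for local ETSs

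While an agent is silent, the other agents cannot react to the sign of its latest disturbance. The proof makes this precise through the rectangle property of communication protocols [16].

**Theorem 5 (Limit of broadcast information).** Under Assumption 1, for all sufficiently large $r$, every local ETS with $R\le r$ satisfies $rD\ge\ell^2/(120n^2)$.

*Proof.* Again assume $D\le1$, and take $T$ large. Let $r_iT$ be the expected number of transmissions of agent $i$ in $(0,T]$, so that $\sum_ir_i\le2r$.

Let $j(i)$ be the state of agent $i$ whose column of $K$ has the largest norm, and call this norm $\kappa_i$. Then $\sum_i\kappa_i\ge\ell/n$. Put

$$\tau_i:=\frac1{8(r_i+r/N)},\qquad\bar\tau:=\frac N{8r},\qquad v:=\sum_i\kappa_i^2\tau_i .$$

We have $\tau_i\le\bar\tau$ and $\sum_i\tau_i^{-1}\le24r$. Cauchy–Schwarz gives

$$v\ge\frac{\ell^2}{24n^2r}. \tag{19}$$

*Step 1: transcripts.* Fix $t\in[\bar\tau,T]$. For a given seed and state path on $[0,t]$, a *transcript* is a finite list of messages that obeys every agent's rule at all times up to $t$. There is at most one, because two such lists cannot have a first time of disagreement. The actual closed loop has a transcript almost surely.

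Define $f:=\min\{|Ke(t)|^2,\,2^Nv\}$ when a transcript exists, and $f:=0$ otherwise.

Let $\mathbb P_0$ be the law of the seed and path after the increments on $[t-\bar\tau,t]$ are replaced by an independent Brownian motion. Let $\epsilon(t)$ be its total variation distance from the actual law. By Lemma 1,

$$\frac1T\int_{\bar\tau}^T\epsilon(t)\,dt\le C_*r^{-1/2}. \tag{20}$$

*Step 2: reflections.* Let $\mathcal R_i$ negate the increments of $x_{j(i)}$ on $[t-\tau_i,t]$. These reflections commute and preserve $\mathbb P_0$. Let $\mathcal G$ be the set of agents $i$ for which $\mathcal R_i$ leaves the transcript unchanged. Set $\mathcal G=\emptyset$ if there is no transcript.

Whether a list obeys the rule of agent $i$ does not depend on the paths of the other agents. Reflecting any subset of $\mathcal G$ therefore changes neither the transcript nor $\mathcal G$. The paths thus split into classes indexed by such subsets, and averaging within classes preserves $\mathbb P_0$-expectations.

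Put $Z_i:=x_{j(i)}(t)-x_{j(i)}(t-\tau_i)$. Within a class, $\hat x(t)$ is fixed, so

$$Ke(t)=y+\sum_{i\in\mathcal G}\pm K_{j(i)}Z_i$$

for a fixed vector $y$ and all choices of signs. The class average of $|Ke(t)|^2$ is consequently at least $\sum_{i\in\mathcal G}\kappa_i^2Z_i^2$.

If the truncation in $f$ is active for some member of the class, the class average of $f$ is at least $v$. In either case,

$$\mathbb E_0f\ge\sum_i\kappa_i^2\,\mathbb E_0\big[\min\{Z_i^2,\tau_i\}\mathbf 1\{i\in\mathcal G\}\big]\ge\sum_i\kappa_i^2\tau_i\Big(\frac12-\mathbb P_0(i\notin\mathcal G)\Big).$$

Here we used $\mathbb E\min\{\xi^2,1\}>1/2$ for a standard normal $\xi$.

*Step 3: silence.* Suppose that a path and its reflection under $\mathcal R_i$ both have transcripts in which agent $i$ is silent on $[t-\tau_i,t]$. The two transcripts cannot have a first time of disagreement, so $i\in\mathcal G$.

Let $b_i(t)$ be the actual probability that agent $i$ transmits in this interval. It follows that $\mathbb P_0(i\notin\mathcal G)\le2b_i(t)+2\epsilon(t)$. Returning to the actual law, we obtain

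$$\mathbb E|Ke(t)|^2\ge\sum_i\kappa_i^2\tau_i\big(\tfrac12-2b_i(t)\big)-(2+2^N)\,v\,\epsilon(t).$$

Finally,

$$\frac1T\int_{\bar\tau}^Tb_i(t)\,dt\le r_i\tau_i\le\frac18 .$$

Together with (20), this shows that the time average of $\mathbb E|Ke|^2$ is at least $v/5$ when $r$ and $T$ are large. The claim follows from (19). ∎

Theorems 4 and 5 complete the proof of Theorem 1.

**Remark 4 (Freshness).** The reflections affect only the last $\bar\tau$ time units. Theorem 5 therefore remains true if every trigger also sees all states with a fixed positive delay. At high rates, the saving requires current information.

**Remark 5 (Comparison).** The rule of [1] uses neighbors' states to enlarge a threshold on the size of the local error. Rule (9) uses neighbors' errors to decide which sign of the local error to remove first. Theorem 4 applies to continuous-time versions of both rules. We make no claim that the former attains the bound of Theorem 3.

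## IV. Examples

The examples are analytical. Statements about savings refer to the high-rate limit and to plants satisfying Assumption 1.

### A. Sparse and consensus gains

Suppose each row of $K$ has at most $\Delta$ nonzero entries. Let $U$ have columns $K_j/|K_j|$. Cauchy–Schwarz on each row gives $|Uz|^2\le\Delta|z|^2$. By duality of the nuclear and spectral norms,

$$\ell=\mathrm{tr}(U^\top K)\le\sqrt\Delta\,\nu .$$

Hence $\Gamma\le\Delta$. Even global information saves at most a factor $Cn^2\Delta(1+\ln\Delta)$, whatever the network size.

Next, consider scalar agents and a square gain that is diagonally dominant by columns. This includes the negative of any undirected weighted Laplacian with pinning terms. Then $|K_j|\le\sqrt2\,|K_{jj}|$ and $\nu\ge\sum_j|K_{jj}|$, so $\Gamma\le2$. For these gains, no ETS beats Poisson sampling by more than an absolute constant, regardless of the degree.

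The first data-driven pendulum gain reported in [1] also has a small index. In the coordinates used there, $\ell<1170$, and the norms of its three diagonal blocks sum to more than 971. This sum is at most $\nu$, so $\Gamma<1.5$.

### B. Regulation of an aggregate

Take $N$ scalar agents with $A=-I$, $B=I$, and $K=-\mathbf 1\mathbf 1^\top/\sqrt N$. This gain is optimal for the cost $(1+2/\sqrt N)(\mathbf 1^\top x)^2+|u|^2$. Here $\ell=N$, $\nu=\sqrt N$, and $\Gamma=N$.

Put $s:=\mathbf 1^\top z$. The function $\rho(z)=\operatorname{sech}s$ satisfies (6) with $c_j=1$, and (8) becomes

$$h_j(z)=4+3\,\mathrm{sgn}(z_j)\tanh s+\tanh^2s .$$

An agent thus transmits more often when its error has the same sign as the aggregate error.

Under $\pi$, the density of $s$ is proportional to $\operatorname{sech}s$ times an even unimodal density. Its second moment is therefore at most that of the normalized $\operatorname{sech}$ density, which is less than $2.5$. Theorem 2 gives $\limsup rD\le20N$. In contrast, every local ETS has $rD\ge N^2/120$ for large $r$. The saving in excess LQ cost is at least proportional to $N$.

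### C. Local averaging on a ring

Place $N$ scalar agents evenly on a circle, with neighborhoods of $\Delta$ agents, including the agent itself. Here $\Delta$ is odd and $3\le\Delta\le N$. Let each input be minus the sum of the held states in its neighborhood. Then $\ell=N\sqrt\Delta$.

The gain is circulant. Its eigenvalue at frequency $k$, with $|k|\le N/2$, has modulus at most $\min\{\Delta,N/(2|k|)\}$. Summing over $k$ gives $\nu\le N(2+\ln\Delta)$, and hence

$$\frac{\Delta}{(2+\ln\Delta)^2}\le\Gamma\le\Delta .$$

By Corollary 1 and Theorem 5, one-hop sensing saves a factor of at least $c\Delta/\ln^3\Delta$ over every local ETS, for every $N$. A pinned Laplacian gain on the same graph admits only a constant saving.

## V. Concluding Remarks

For linear networks with independent nondegenerate Brownian disturbances and agents of bounded dimension, the high-rate value of reading other agents' current states is determined, up to constants and logarithms, by

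$$\Gamma=\Big(\sum_j|K_j|\Big/\|K\|_*\Big)^2 .$$

The saving is bounded for consensus gains and nearly proportional to the degree for local averaging gains. Both the index and the trigger are computed from the gain, so they can follow a data-driven gain design without identification of the plant.

The constants have not been optimized, and the rate at which the asymptotic bounds take effect depends on the network. It remains open whether the logarithms in (5) are necessary, whether sensing of bounded range suffices on arbitrary graphs, and how much of the saving survives the periodic sampling used in [1].
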